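# A SHORT PROOF OF LOCAL CONVERGENCE FOR DOUGLAS-RACHFORD WITH SCHWARZIAN REFLECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lindstrom, Sims and Skerritt showed that the Douglas-Rachford algorithm with Schwarzian reflections converges linearly when started near a transversal intersection of two regular analytic plane curves. We prove this from one exact identity: each step multiplies the error by a complex number close to $e^{i\theta}\cos\theta$, where $\theta$ is the angle between the curves. The proof needs no remainder estimates, matrices or stability theorem. We also treat Euclidean reflections, both for transversal $C^1$ plane curves and, with the cyclic algorithm, for $C^1$ hypersurfaces whose normals at a common point span the space.

2020 *Mathematics Subject Classification.* 47J25, 47N40, 30D05.

*Key words and phrases.* Douglas-Rachford algorithm, Schwarz function, analytic curve, local linear convergence.

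## 1. Introduction

The algorithm of Douglas and Rachford [8] is widely used for the feasibility problem:

> *Given two closed sets, locate a point that belongs to both.*

Its convergence theory for convex sets goes back to Lions and Mercier [11]. Without convexity, Borwein and Sims [3] obtained local convergence for a sphere and a line from Perron's stability theorem, and the same strategy was applied to an ellipse and a line in [2]. Lindstrom, Sims and Skerritt [10] introduced a version of the algorithm for analytic plane curves that uses Schwarzian reflections, and proved its local convergence by that strategy too. The purpose of this note is to give a simpler proof of their theorem, under the same hypotheses.

Identify $\mathbb R^2$ with $\mathbb C$. Let $f$ and $g$ be real valued and real analytic near a common zero $p$, with zero sets $\mathcal G_f$ and $\mathcal G_g$. Assume that the intersection is *transversal*, meaning that $\nabla f(p)$ and $\nabla g(p)$ are linearly independent. Let $\alpha$ and $\beta$ be the angles that the tangents to $\mathcal G_f$ and $\mathcal G_g$ at $p$ make with the real axis. These are defined modulo $\pi$, so we may choose them with

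$$\theta:=\beta-\alpha\in(-\pi/2,\pi/2].$$

Transversality says that $\theta\ne0$. Hence $0\le\cos\theta<1$.

The *Schwarz function* of $\mathcal G_f$ at $p$ is the function $S_f$, holomorphic near $p$, that satisfies $S_f(z)=\bar z$ on $\mathcal G_f$; see Davis [7]. The *Schwarzian reflection* is $\mathcal R_f(z)=\overline{S_f(z)}$. We define $S_g$ and $\mathcal R_g$ likewise.

For completeness we recall why this definition makes sense. The implicit function theorem gives a real analytic parametrisation $\gamma$ of the curve with $\gamma(0)=p$ and $\gamma'(0)\neq0$. Its power series defines a locally invertible holomorphic map, and $S_f(\gamma(t))=\overline{\gamma(\bar t)}$ defines the required function. It is unique near $p$ by the identity theorem.

The algorithm of [10] is

$$x_{n+1}=T(x_n),\qquad T=\tfrac12\left(I+\mathcal R_g\mathcal R_f\right). \tag{1.1}$$

**Example 1.1.** For the unit circle and the real axis we have $\mathcal R_f(z)=1/\bar z$ and $\mathcal R_g(z)=\bar z$. Thus $T(z)=\frac12(z+1/z)$, and

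$$T(z)-1=(z-1)\cdot\frac{z-1}{2z}.$$

Local convergence to $p=1$ is evident, since the second factor is small near $1$. The general proof consists in finding such a factor.

## 2. Local convergence of the algorithm

### 2.1. Schwarzian reflections

**Theorem 2.1.** *Let the analytic curves $\mathcal G_f$ and $\mathcal G_g$ meet transversally at $p$, and let $\cos\theta<q<1$. There is an open disc $D$ centred at $p$ such that, for every $x_0\in D$, the iterates (1.1) are defined, remain in $D$, and satisfy*

(i) $|x_{n+1}-p|\le q\,|x_n-p|$, *and hence* $|x_n-p|\le q^n|x_0-p|$;

(ii) $\dfrac{x_{n+1}-p}{x_n-p}\to e^{i\theta}\cos\theta$, *unless some $x_n$ equals $p$.*

*Proof.* The construction of $T$ commutes with translations, so take $p=0$. As $S_f(0)=0$, we can write $S_f(z)=z\,s_f(z)$ with $s_f$ holomorphic near $0$. On $\mathcal G_f\setminus\{0\}$ we have $s_f(z)=\bar z/z=e^{-2i\arg z}$. Letting $z\to0$ along the curve gives $s_f(0)=e^{-2i\alpha}$. Likewise $S_g(z)=z\,s_g(z)$ with $s_g(0)=e^{-2i\beta}$.

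For small $z$ put $w=\mathcal R_f(z)$. Then $\bar w=z\,s_f(z)$ and $\mathcal R_g(w)=\bar w\,\overline{s_g(w)}$, so

$$T(z)=z\,m(z),\qquad m(z):=\frac{1+s_f(z)\,\overline{s_g(\mathcal R_f(z))}}{2}. \tag{2.1}$$

The function $m$ is continuous at $0$, and

$$m(0)=\frac{1+e^{2i\theta}}2=e^{i\theta}\cos\theta .$$

Since $|m(0)|<q$, there is a disc $D$ about $0$ on which $m$ is defined and $|m|\le q$. By (2.1), $T$ maps $D$ into itself and (i) holds. If no $x_n$ is $0$, then $x_{n+1}/x_n=m(x_n)\to m(0)$, which is (ii). ∎

Part (i) is the theorem of [10, Section 2]: the scheme is exponentially asymptotically stable at $p$.

Part (ii) makes precise the spiralling described there. If $\theta\ne\pi/2$, shrink $D$ so that $m$ has no zero in it. Then no orbit starting in $D\setminus\{p\}$ reaches $p$. In the limit, each step turns the error through $\theta$ and scales it by $\cos\theta$, so the rate $\cos\theta$ is exact.

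**Remark 2.2.** If $\theta=\pi/2$, convergence is at least quadratic. Indeed, still with $p=0$, the map $z\mapsto\overline{s_g(\mathcal R_f(z))}$ is a composition of two antiholomorphic maps. So $m$ is holomorphic, and $m(0)=0$ gives $|T(z)|\le C|z|^2$ near $0$.

### 2.2. Euclidean reflections and higher dimensions

It is remarked in [10], without a detailed statement or proof, that local convergence persists for Euclidean reflections and in higher dimensions. We give precise versions of both remarks. Theorem 2.1 does not depend on this subsection.

Call $K\subset\mathbb R^d$ a *hypersurface at $p$* if it is closed and coincides near $p$ with an embedded $C^1$ hypersurface through $p$. Its Euclidean reflection is $R_K=2P_K-I$, where $P_K(x)$ is any choice of a point of $K$ nearest to $x$. We need the following standard fact, which is obtained in [2, Section 4] by means of Lagrange multipliers and the implicit function theorem.

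**Lemma 2.3.** *If $K$ is a hypersurface at $0$ with tangent hyperplane $H$, then $R_K(x)=R_H(x)+o(\|x\|)$ as $x\to0$.*

*Proof.* Identify $\mathbb R^d$ isometrically with $H\times\mathbb R$. Near $0$, the set $K$ is the graph of a function $h$ with $h(u)=o(\|u\|)$. Let $x=(a,b)$ be small. Since $0\in K$, we have $\|P_K(x)\|\le2\|x\|$. Hence $P_K(x)=(u,h(u))$ for some $u$, and both $h(u)$ and $h(a)$ are $o(\|x\|)$. The point $(a,h(a))\in K$ is no nearer to $x$ than $P_K(x)$ is, so

$$\|u-a\|^2\le(b-h(a))^2-(b-h(u))^2=o(\|x\|^2).$$

Thus $P_K(x)=(a,0)+o(\|x\|)$, as required. ∎

**Corollary 2.4.** *The conclusions of Theorem 2.1 hold with Euclidean reflections for two closed plane sets that, near $p$, are embedded $C^1$ curves crossing transversally at $p$.*

*Proof.* Take $p=0$ and call the sets $\mathcal G_f$ and $\mathcal G_g$. Lemma 2.3 gives $R_{\mathcal G_f}(z)=e^{2i\alpha}\bar z+o(|z|)$. Equivalently, $\overline{R_{\mathcal G_f}(z)}=z\,s_f(z)$, where $s_f$ is continuous at $0$ and $s_f(0)=e^{-2i\alpha}$. The same holds for $\mathcal G_g$ with $\beta$ in place of $\alpha$. The second paragraph of the proof of Theorem 2.1 uses nothing else. ∎

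In higher dimensions we use the cyclic algorithm of Borwein and Tam [4].

**Proposition 2.5.** *Let $d\ge2$, and let $K_1,\dots,K_N$ be hypersurfaces at $p$ whose normals at $p$ span $\mathbb R^d$. With indices taken modulo $N$, put*

$$T_j=\tfrac12\left(I+R_{K_{j+1}}R_{K_j}\right),\qquad T=T_N\cdots T_1.$$

*There is $q<1$ such that $\|T(x)-p\|\le q\|x-p\|$ on some ball about $p$. Hence iterates starting in this ball converge linearly to $p$.*

*Proof.* Take $p=0$. Let $Q_j$ be the reflection in the tangent hyperplane $H_j$ of $K_j$, and put $L_j=\frac12(I+Q_{j+1}Q_j)$. By Lemma 2.3 and the chain rule, $T(x)=Lx+o(\|x\|)$ with $L=L_N\cdots L_1$. So it suffices to show that $\|L\|<1$.

We use the usual strict convexity argument for products of averaged maps. Since $Q_{j+1}Q_j$ is orthogonal, $\|L_jx\|\le\|x\|$. Equality forces $Q_{j+1}Q_jx=x$, that is, $L_jx=x$ and $Q_jx=Q_{j+1}x$.

Suppose $\|Lx\|=\|x\|$. Taking the factors in turn gives $Q_1x=\dots=Q_Nx$. The projection $\frac12(x+Q_jx)$ of $x$ onto $H_j$ is then independent of $j$, so it lies in $\bigcap_jH_j=\{0\}$. Thus $x$ is orthogonal to every $H_j$. As $d\ge2$, two of these hyperplanes are distinct, and so $x=0$. Compactness of the unit sphere gives $\|L\|<1$. ∎

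In particular, Proposition 2.5 applies to a finite family of curves through $p$, each cut out by $d-1$ hypersurfaces with independent normals, provided their tangents at $p$ are not all parallel.

## 3. Other approaches to the theorem

The only earlier proof for Schwarzian reflections that we know is the one in [10]. It has four stages:

1. Each reflection is approximated by the reflection in a tangent line.
2. The two remainders are carried through the composition.
3. The matrix for the pair of tangent lines is computed, together with its eigenvalues.
4. Perron's theorem transfers stability from the linear system to the nonlinear one.

Of these stages we retain only the classical value $S_f'(p)=e^{-2i\alpha}$ (see [7]), which is derived above as $s_f(0)$. Because (2.1) is exact, there are no remainders to carry and no second system to compare with. Because $m$ is a scalar, a bound on its modulus is already the contraction estimate. A bound on the eigenvalues of a general matrix gives no such estimate directly, which is the reason for the fourth stage.

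The ingredients have precedents. For two lines, Bauschke, Bello Cruz, Nghia, Phan and Wang [1, Section 5] showed that $T$ is $\cos\theta$ times a rotation through $\theta$. This is the case of (2.1) in which $m$ is constant. That two Schwarzian reflections compose to a holomorphic map with multiplier $e^{2i\theta}$ is classical in the conformal geometry of curvilinear angles; for that subject see Nakai [13]. Bounding $T(z)/z$ on a small disc is the textbook treatment of an attracting fixed point [12, Section 8]. The contribution here is to put these ideas together for the scheme (1.1). None of the cited results is assumed in the proof.

For Euclidean reflections, local linear convergence is known for much more general sets; see Hesse and Luke [9], Phan [14] and, for cyclic schemes, Dao and Phan [5]. Dao and Tam [6] obtained the rate $\cos\theta$ for a smooth graph and the horizontal axis. These results concern nearest point projections, so they do not apply as stated to (1.1). Section 2.2 is included for its short proofs, and we claim no priority for its conclusions.

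## 4. Comparison with experimental results

When $\theta\neq\pi/2$, Theorem 2.1(ii) shows that each further decimal digit of accuracy costs, asymptotically, $-1/\log_{10}\cos\theta$ iterations. We compare this with the Schwarzian iteration counts reported in [10] for its two analytic test problems.

### 4.1. A pair of circles

The circles have radii $1$ and $3/2$, and their centres are a distance $2$ apart. The cosine rule gives $\cos\theta=1/4$. Reducing the error from $10^{-2}$ to $10^{-9}$ should therefore take about $7/\log_{10}4\approx11.6$ iterations. The four runs in [10, Figures 5, 6, 7 and 9] take $10$, $12$, $11$ and $11$.

### 4.2. An ellipse and a line

The curves $x^2+(y/8)^2=1$ and $y=6x$ meet at $\pm(4/5,24/5)$, where their normals are parallel to $(32,3)$ and $(-6,1)$. Hence $\cos\theta=189/\sqrt{38221}\approx0.96674$, which corresponds to about $68.1$ iterations per digit. The successive increments in [10, Figure 12], from $10^{-1}$ to $10^{-6}$, are $68$, $68$, $68$, $69$ and $67$.

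## 5. Conclusion

Near a transversal intersection of two analytic plane curves, a Schwarzian Douglas-Rachford step multiplies the error by a continuously varying complex number. At the intersection this number is the midpoint of $1$ and $e^{2i\theta}$, and so lies strictly inside the unit circle. This gives local linear convergence. It also gives the exact rate and turning angle at an oblique crossing, and at least quadratic convergence at a right angle. The argument is local and says nothing about the periodic orbits observed in [10] away from the intersection.
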